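\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argmax}{argmax}

\title{A Short Proof of the Iteration Complexity of\\
Inexact Frank-Wolfe Methods for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

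\begin{abstract}
We give a short, self-contained proof of the complexity bounds of Palmieri,
Rinaldi, Salzo and Venturini for the vanilla, away-step and pairwise Frank-Wolfe
(FW) methods with inexact gradients on nonconvex problems. One argument covers
all three methods, under the original hypotheses and with the original
constants. It compares the computed slope with a single fixed threshold, and it
measures progress by the objective plus a multiple of the support size. The
$\mathcal{O}(\tau^{-2}\log\tau^{-1})$ bound for bilevel problems follows. An
example shows that the estimate on the FW gap must be read at the iteration
bound, since it can fail at the stopping index.
\end{abstract}

\section{Introduction}

In hyperparameter tuning and meta-learning, the quality of a decision depends on
the outcome of a second, inner computation \citep{pedregosa2016,franceschi2018}.
Such tasks lead to the bilevel problem
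\begin{equation}\label{eq:bilevel}
\min_{x\in C}\ f(x):=E(w(x),x)\qquad\text{s.t.}\qquad w(x)=\Phi(w(x),x),
\end{equation}
with $C\subset\R^d$ convex and compact and $E,\Phi$ of class $\mathcal C^1$.
Finitely many inner iterations give only an approximation of $w(x)$, so an
algorithm for \eqref{eq:bilevel} has to work with a biased estimate
$\widetilde\nabla f$ of the hypergradient $\nabla f$.

\citet{palmieri2026} showed that three Frank-Wolfe (FW) methods tolerate this
bias: each reaches an FW gap of order $\tau$ in $\mathcal O(\tau^{-2})$
iterations. Their analysis converts the gradient error into a relative error,
derives a convergence rate for the true gap, inverts that rate, and transfers
the result back to the computed gap. For vanilla FW the rate is imported from
\citet{venturini2023}. For each of the other two methods it is derived
separately, by sorting the iterations into three or four classes and estimating
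their sizes.

\paragraph{Contributions.}
We obtain the same bounds without the relative error, the intermediate rate, or
the inequalities between class sizes.
\begin{itemize}
\item \textbf{One proof for the three methods.} Termination and the gap estimate
both follow once the computed slope falls to a fixed threshold $\theta$. Until
then, for a fixed $\delta>0$, the potential
\[
f(x_n)+\tfrac{\delta}{2}\cdot(\text{number of vertices in the support of }x_n)
\]
never increases, and it loses more than $\delta/2$ at every step other than a
swap. Telescoping gives the bounds.

\item \textbf{Two clarifications of the statements.} The gap estimate holds at
the iteration bound, where the original proofs assert it. At the stopping index
it can fail, and we give the sharp estimate there. For the pairwise method we
bound the quantity in the actual stopping test; the original proof bounds a
smaller one.

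\item \textbf{A self-contained bilevel bound.} We recover the overall complexity
$\mathcal O(\tau^{-2}\log\tau^{-1})$ and include a proof of the known
hypergradient estimates that it requires.
\end{itemize}

\section{Related Work}

We first recall the bilevel background and then identify the sources of the
ideas used in the proof.

\paragraph{Gradient-based methods in bilevel optimization.}
Hypergradients are usually estimated by iterative differentiation (ITD)
\citep{maclaurin2015,franceschi2018} or by approximate implicit differentiation
(AID) \citep{pedregosa2016}. \citet{grazzi2020} proved that both estimates
converge linearly when the lower level is a contraction.
\citet{ghadimi2018} and \citet{ji2021} analyzed complete gradient schemes. For
strongly convex lower-level problems, \citet{abolfazli2023} gave a different,
single-loop conditional gradient method with complexity $\mathcal O(\tau^{-2})$.

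\paragraph{Frank-Wolfe and projection-free methods.}
The nonconvex rate of FW is due to \citet{lacoste2016}. Our estimate for a single
step follows his distinction between short and full steps, which
\citet{bomze2020} used for away steps and \citet{venturini2023} and
\citet{palmieri2026} used with inexact gradients. Gradient errors in FW are also
treated by \citet{freund2016} for convex problems, and by \citet{hu2026} for
nonconvex vanilla FW with a particular stepsize.

The fact that drop steps cannot outnumber the steps that add a vertex is
classical \citep{lacoste2015}. It is normally used to bound the fraction of good
iterations. \citet{giangtran2026} treat several variants together, with exact
gradients, by bounding such fractions, while \citet{rinaldi2020} remove bad steps
by modifying the algorithms. Our potential encodes the classical fact in the
manner of amortized analysis \citep{tarjan1985}. Counting iterations above a
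fixed threshold is also a standard device \citep{cartis2022}. What we add is the
choice of threshold and potential that yields all the bounds of
\citet{palmieri2026} at once.

\section{Frank-Wolfe algorithms with inexact gradients}\label{sec:fw}

This section describes the algorithms of \citet{palmieri2026} for
$\min_{x\in C}f(x)$ and states their three theorems. The proofs are in
Appendix~\ref{app}.

\begin{assumption}\label{ass:smooth}
$C\subset\R^d$ is convex and compact, of diameter $\Delta>0$, and $\nabla f$ is
Lipschitz continuous on $C$ with constant $L>0$.
\end{assumption}

\begin{assumption}\label{ass:error}
For some $\tau>0$ and $\sigma\in[0,1/3)$,
\[
\bigl|(\nabla f(x)-\widetilde\nabla f(x))^\top(y-x)\bigr|
\le\epsilon:=\frac{\sigma}{1+\sigma}\,\tau\qquad\text{for all }x,y\in C.
\]
\end{assumption}

At iteration $n$, each method computes
\[
v_n=\widetilde\nabla f(x_n),\qquad s_n\in\argmin_{s\in C}v_n^\top s,\qquad
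h_n=s_n-x_n .
\]
It then selects a direction $d_n$ and a stepsize $\eta_n\in(0,\eta_n^{\max}]$,
and sets $x_{n+1}=x_n+\eta_nd_n$. The computed slope, the computed gap, the true
gap and the best true gap are, respectively,
\[
\tilde g_n=-v_n^\top d_n,\qquad \tilde g_n^h=-v_n^\top h_n,\qquad
g_n^{FW}=\max_{y\in C}\nabla f(x_n)^\top(x_n-y),\qquad
g_n^*=\min_{0\le i\le n}g_i^{FW}.
\]
We always have $\tilde g_n\ge0$, and we leave the iterate unchanged if
$\tilde g_n=0$. Otherwise the stepsize must satisfy, for a fixed $\rho>0$,
\begin{equation}\label{eq:step}
\eta_n\ge\bar\eta_n:=\min\Bigl\{\eta_n^{\max},\frac{\tilde g_n}{L\norm{d_n}^2}\Bigr\},
\qquad f(x_n)-f(x_{n+1})\ge\rho\,\bar\eta_n\tilde g_n .
\end{equation}
The \emph{stopping index} $N$ is the first $n$ at which the method's stopping
test holds. Iterates beyond it are those obtained by continuing the same
recursion.

Let $D=f(x_0)-\min_Cf$, which we assume to be positive,\footnote{If $D=0$, then
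$g_0^*=0$ and $\tilde g_0=\tilde g_0^h\le\epsilon\le\tau$, so all three methods
stop with $N=0$.} and put
\[
\alpha_1=\frac{\Delta^2LD(1+\sigma)^2}{\tau^2\rho(1-\sigma)^2},\qquad
\alpha_2=\frac{2D(1+\sigma)}{\tau(1-3\sigma)} .
\]

\subsection{Vanilla inexact Frank-Wolfe algorithm}

An \emph{FW step} is a step with $d_n=h_n$ and $\eta_n^{\max}=1$.

\begin{algo}\label{alg:fw}
Start at any $x_0\in C$ and take FW steps. The stopping test is
$\tilde g_n^h\le\tau$.
\end{algo}

\begin{theorem}\label{thm:fw}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:error} and condition
\eqref{eq:step} hold. With $\bar N=\lceil\max\{\alpha_1,\alpha_2\}\rceil-1$,
Algorithm~\ref{alg:fw} satisfies
\begin{equation}\label{eq:main}
N\le\bar N\qquad\text{and}\qquad g^*_{\bar N}\le\frac{\tau}{1+\sigma}.
\end{equation}
\end{theorem}

\begin{remark}
\citet{palmieri2026} write $N$ both for the stopping index and for the iteration
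bound $\bar N$. Their three proofs conclude with the gap estimate for indices at
least $\bar N$, which is the form \eqref{eq:main}. Section~\ref{sec:example}
shows that $g_{\bar N}^*$ cannot be replaced by $g_N^*$.
\end{remark}

\subsection{Inexact away-step Frank-Wolfe algorithm}

Now let $C=\conv\{a_0,\dots,a_p\}$. The iterate is stored as a convex combination
$x_n=\sum_j\lambda_n^ja_j$ with support $S_n=\{j:\lambda_n^j>0\}$. The method
starts at a vertex, with $|S_0|=1$. At iteration $n$ it chooses $s_n$ to be a
vertex $a_{\hat\imath}$, and it computes
\[
\hat\jmath\in\argmax_{j\in S_n}v_n^\top a_j,\qquad b_n=x_n-a_{\hat\jmath}.
\]
Let $e_j$ denote the coordinate vectors. An FW step updates the weights by
$\lambda_{n+1}=\lambda_n+\eta_n(e_{\hat\imath}-\lambda_n)$. An \emph{away step} is
given by
\[
d_n=b_n,\qquad
\eta_n^{\max}=\frac{\lambda_n^{\hat\jmath}}{1-\lambda_n^{\hat\jmath}},\qquad
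\lambda_{n+1}=\lambda_n+\eta_n(\lambda_n-e_{\hat\jmath}).
\]

\begin{algo}\label{alg:as}
Take an FW step if $-v_n^\top h_n\ge-v_n^\top b_n$, and an away step otherwise.
The stopping test is $\tilde g_n^h\le\tau$.
\end{algo}

Since $\tilde g_n^h\ge0$, an away step is chosen only when $b_n\ne0$. Then
$\lambda_n^{\hat\jmath}<1$, so $\eta_n^{\max}$ is well defined.

\begin{theorem}\label{thm:as}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:error} and condition
\eqref{eq:step} hold, with $C$ a polytope. Then Algorithm~\ref{alg:as} satisfies
\eqref{eq:main} with $\bar N=\lceil2\max\{\alpha_1,\alpha_2\}\rceil-1$.
\end{theorem}

\subsection{Inexact pairwise Frank-Wolfe algorithm with a cap on swaps}

In the same setting, a \emph{pairwise step} is given by
\[
d_n=h_n+b_n=a_{\hat\imath}-a_{\hat\jmath},\qquad
\eta_n^{\max}=\lambda_n^{\hat\jmath},\qquad
\lambda_{n+1}=\lambda_n+\eta_n(e_{\hat\imath}-e_{\hat\jmath}).
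\]
It is a \emph{swap} if $\eta_n=\eta_n^{\max}$ and $\hat\imath\notin S_n$.

\begin{algo}\label{alg:pw}
Fix an integer $R\ge0$ and start with the counter $r=0$. At each iteration,
compute a pairwise step and its stepsize, and add one to $r$ if this step is a
swap. If $r\le R$, take the step. Otherwise discard it, perform one iteration of
Algorithm~\ref{alg:as} instead, and reset $r$ to $0$. The stopping test is
$\tilde g_n\le\tau$, where $d_n$ is the direction actually taken.
\end{algo}

\begin{theorem}\label{thm:pw}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:error} and condition
\eqref{eq:step} hold, with $C$ a polytope. Then Algorithm~\ref{alg:pw} satisfies
\eqref{eq:main} with $\bar N=\lceil2(R+1)\max\{\alpha_1,\alpha_2\}\rceil-1$.
\end{theorem}

\begin{remark}\label{rem:more}
For all three methods, the bound $N\le\bar N$ uses \eqref{eq:step} only before
the stopping index. The proof also gives more than \eqref{eq:main}: some
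$n\le\bar N$ has $\tilde g_n\le\theta:=\frac{1-\sigma}{1+\sigma}\tau$. Hence, if
the stopping test uses $\theta$ in place of $\tau$, the method still stops by
$\bar N$, and the point $x_N$ itself has true gap at most $\tau/(1+\sigma)$.
\end{remark}

\section{Complexity of the Bilevel Problem}

To apply these theorems to \eqref{eq:bilevel}, we take enough inner iterations to
secure Assumption~\ref{ass:error}.

\begin{assumption}\label{ass:lower}
There is $q\in(0,1)$ such that $\Phi(\cdot,x)$ is a $q$-contraction for every
$x\in C$. The maps $\partial_1\Phi$, $\partial_2\Phi$, $\nabla_1E$, $\nabla_2E$
are Lipschitz in their first argument, with respective constants
$\nu_1,\nu_2,\mu_1,\mu_2$. These constants may depend on $x$ but are bounded on
$C$.
\end{assumption}

Both estimators compute $w_0=0$ and $w_{i+1}=\Phi(w_i,x)$ for $0\le i<t$. ITD
returns the gradient of $x\mapsto E(w_t(x),x)$. AID returns
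$\nabla_2E(w_t,x)+\partial_2\Phi(w_t,x)^\top u_t$, where
\[
u_0=0,\qquad u_{i+1}=\partial_1\Phi(w_t,x)^\top u_i+\nabla_1E(w_t,x)
\qquad(0\le i<t).
\]
We count either procedure as $t$ inner iterations. With $w=w(x)$, $J=w'(x)$ and
$G=\max_{\norm z\le2\norm w}\norm{\nabla_1E(z,x)}$, define
\[
c_1=(\mu_2+\mu_1\norm J)\norm w,\qquad
c_2=(\nu_2+\nu_1\norm J)\,G\norm w,\qquad c_3=G\norm J .
\]
By continuity and compactness, these have a common upper bound $M>0$ on $C$. They
are no larger than the constants of \citet{grazzi2020}, so the value of $M$ used
by \citet{palmieri2026} is admissible.

\begin{lemma}[{\citealp[Theorems~2.1 and~2.4]{grazzi2020}}]\label{lem:hyper}
Under Assumption~\ref{ass:lower}, for all $x\in C$ and $t\ge1$,
\[
\norm{\widetilde\nabla f(x)-\nabla f(x)}\le
\begin{cases}
M(2q^t+tq^{t-1})&\text{for ITD},\\[1ex]
M\,\dfrac{3-2q}{1-q}\,q^t&\text{for AID}.
\end{cases}
\]
\end{lemma}

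\begin{corollary}\label{cor:bilevel}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:lower} and condition
\eqref{eq:step} hold. Let $\tau>0$, $\sigma\in(0,1/3)$, $\xi\in(0,1)$ and
$\epsilon=\sigma\tau/(1+\sigma)$. Let $t$ be the least positive integer with
\[
t\ge
\begin{cases}
\dfrac1{1-\xi}\log_q\Bigl(\dfrac{\epsilon}{\Delta M}\cdot
\dfrac{\xi q\log q^{-1}}{1+2\xi q\log q^{-1}}\Bigr)&\text{for ITD},\\[3ex]
\log_q\Bigl(\dfrac{\epsilon}{\Delta M}\cdot\dfrac{1-q}{3-2q}\Bigr)&\text{for AID}.
\end{cases}
\]
Then each method of Section~\ref{sec:fw} satisfies \eqref{eq:main} with its own
$\bar N$. In particular, it produces a point of true gap at most
$\tau/(1+\sigma)$ within $\bar Nt=\mathcal O(\tau^{-2}\log\tau^{-1})$ inner
iterations.
\end{corollary}

\section{An Illustrative Example}\label{sec:example}

At the stopping index, Assumption~\ref{ass:error} gives
\[
g_N^*\le g_N^{FW}\le\tilde g_N^h+\epsilon\le\tau+\epsilon
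=\frac{1+2\sigma}{1+\sigma}\,\tau .
\]
This estimate is attained. Take $C=[0,1]$, $x_0=1$, $f(x)=(\tau+\epsilon)x$,
$\widetilde\nabla f\equiv\tau$ and any $L>\tau$. Assumptions~\ref{ass:smooth}
and~\ref{ass:error} hold. All three methods have $d_0=-1$ and
$\tilde g_0=\tilde g_0^h=\tau$, and the stepsize $\eta_0=\tau/L$ satisfies
\eqref{eq:step} with $\rho=1$. They therefore stop with $N=0$ and
$g_0^*=\tau+\epsilon$, which exceeds $\tau/(1+\sigma)$ whenever $\sigma>0$.
Including the point $x_1$ does not help, since its gap
$(\tau+\epsilon)(1-\tau/L)$ tends to $\tau+\epsilon$ as $L\to\infty$.

To guarantee the smaller value $\tau/(1+\sigma)$, one can continue to $\bar N$,
as in \eqref{eq:main}, or use the tolerance of Remark~\ref{rem:more}.

\section{Conclusions and future directions}

The three complexity theorems of \citet{palmieri2026} follow from one threshold
and one potential. The factor $2$ in the bounds arises because half of each
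guaranteed decrease is set aside to pay for a later drop step. The factor $R+1$
arises because a swap may leave the potential almost unchanged. It would be
interesting to find a potential that also registers the progress of swaps, and so
applies to the pairwise method without a cap.

\appendix
\section{Proofs of the Results}\label{app}

The only outside fact needed for the three theorems is the descent lemma
\citep[Lemma~1.2.3]{nesterov2004}: under Assumption~\ref{ass:smooth},
$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\norm{y-x}^2$ for all $x,y\in C$.

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:fw}, \ref{thm:as}
and~\ref{thm:pw}}]
Let $\kappa=1$, $2$, $2(R+1)$ for Algorithms~\ref{alg:fw}, \ref{alg:as},
\ref{alg:pw}, respectively, and set
\[
\theta=\frac{1-\sigma}{1+\sigma}\,\tau,\qquad
\delta=\min\Bigl\{\frac{\rho\theta^2}{L\Delta^2},\ \frac\theta2-\epsilon\Bigr\}
=\min\Bigl\{\frac D{\alpha_1},\frac D{\alpha_2}\Bigr\}>0,\qquad
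m=\bar N+1=\Bigl\lceil\frac{\kappa D}{\delta}\Bigr\rceil .
\]
Every direction is a difference of two points of $C$, so $\norm{d_n}\le\Delta$.
Also $\tilde g_n^h\le\tilde g_n$. For an away step this is the selection rule,
and for a pairwise step it holds because
$v_n^\top a_{\hat\jmath}\ge v_n^\top x_n$.

\medskip\noindent\emph{The threshold.}
If $\tilde g_n\le\theta$ for some $n<m$, then the stopping test holds at $n$, and
Assumption~\ref{ass:error} gives
$g_n^{FW}\le\tilde g_n^h+\epsilon\le\theta+\epsilon=\tau/(1+\sigma)$. This is
\eqref{eq:main}. Suppose instead that $\tilde g_n>\theta$ for all $n<m$. We show
that $m\delta/\kappa<D$, contradicting the value of $m$.

\medskip\noindent\emph{A single step.}
Let $n<m$. By \eqref{eq:step}, $f(x_{n+1})<f(x_n)$. If
$\tilde g_n/(L\norm{d_n}^2)\le\eta_n^{\max}$, then \eqref{eq:step} gives
\[
f(x_n)-f(x_{n+1})\ge\frac{\rho\,\tilde g_n^2}{L\norm{d_n}^2}>\delta .
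\]
Otherwise $\eta_n=\eta_n^{\max}$. For an FW step we then have $\eta_n=1$ and
$L\norm{d_n}^2<\tilde g_n$, so the descent lemma and Assumption~\ref{ass:error}
give
\[
f(x_n)-f(x_{n+1})\ge\tilde g_n-\epsilon-\frac L2\norm{d_n}^2
>\frac{\tilde g_n}2-\epsilon>\delta .
\]
Thus \emph{every step lowers $f$ by more than $\delta$, except possibly an away
or pairwise step with $\eta_n=\eta_n^{\max}$}. For Algorithm~\ref{alg:fw} this
already gives $m\delta<D$.

\medskip\noindent\emph{The potential.}
For the other two algorithms, let
\[
V_n=f(x_n)+\frac\delta2\,|S_n| .
\]
Since $|S_0|=1\le|S_m|$, we have $V_0-V_m\le D$. A swap lowers $f$ and preserves
$|S_n|$, so it lowers $V$. Any other step lowers $V$ by more than $\delta/2$.
Indeed, either it lowers $f$ by more than $\delta$ and adds at most
$\hat\imath$ to the support, or it is one of the exceptions above. In the latter
case it lowers $f$, removes $\hat\jmath$, and, not being a swap, adds nothing.

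Algorithm~\ref{alg:as} makes no swaps, so $m\delta/2<D$. In
Algorithm~\ref{alg:pw}, step $0$ coincides with an FW step because
$\lambda_0=e_{\hat\jmath}$, so it lowers $f$ by more than $\delta$ and $V$ by more
than $\delta/2$. The counter prevents any $R+1$ consecutive steps from all being
swaps. Hence at least $1+\lfloor\frac{m-1}{R+1}\rfloor\ge\frac m{R+1}$ of the $m$
steps lower $V$ by more than $\delta/2$, and $\frac{m\delta}{2(R+1)}<D$.
\end{proof}

The next argument is essentially that of \citet{grazzi2020}, written once for
both estimators.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hyper}}]
Fix $x$ and omit it from the notation. Differentiating \eqref{eq:bilevel} gives
$J=\partial_1\Phi(w)J+\partial_2\Phi(w)$ and
$\nabla f=\nabla_2E(w)+J^\top\nabla_1E(w)$. Both estimators have the form
\[
\widetilde\nabla f=\nabla_2E(w_t)+J_t^\top\nabla_1E(w_t),\qquad
J_0=0,\qquad J_{i+1}=\partial_1\Phi(z_i)J_i+\partial_2\Phi(z_i).
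\]
For ITD this holds with $z_i=w_i$, by the chain rule. For AID it holds with
$z_i=w_t$, because $u_t=\sum_{i<t}(\partial_1\Phi(w_t)^\top)^i\,\nabla_1E(w_t)$.

The contraction property gives $\norm{\partial_1\Phi}\le q$ and
$\norm{w_i-w}\le q^i\norm w$, so in particular $\norm{w_t}\le2\norm w$.
Subtracting the exact formulas from the approximate ones yields
\begin{align*}
\norm{\widetilde\nabla f-\nabla f}&\le c_1q^t+G\norm{J_t-J},\\
\norm{J_{i+1}-J}&\le q\norm{J_i-J}+(\nu_2+\nu_1\norm J)\norm{z_i-w}.
\end{align*}
Iterating the second line bounds $G\norm{J_t-J}$ by $c_3q^t+c_2tq^{t-1}$ for ITD
and by $c_3q^t+c_2q^t/(1-q)$ for AID. Since $c_1,c_2,c_3\le M$, the lemma
follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:bilevel}}]
The inequality $y\le\exp(y)$ gives $\xi t\log q^{-1}\le q^{-\xi t}$, and therefore
\[
2q^t+tq^{t-1}\le\frac{1+2\xi q\log q^{-1}}{\xi q\log q^{-1}}\;q^{(1-\xi)t}.
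\]
By Lemma~\ref{lem:hyper} and the choice of $t$, both estimators satisfy
$\norm{\widetilde\nabla f-\nabla f}\le\epsilon/\Delta$ on $C$.
Assumption~\ref{ass:error} follows by Cauchy--Schwarz, so the three theorems
apply. Computing $x_1,\dots,x_{\bar N}$ takes $\bar N=\mathcal O(\tau^{-2})$
gradient estimates, each costing $t=\mathcal O(\log\tau^{-1})$ inner iterations.
\end{proof}

\end{document}
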